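\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathscr A}
\newcommand{\Ob}{\mathscr C}
\newcommand{\T}{\mathcal T}
\newcommand{\X}{\mathcal X}
\newcommand{\p}{\partial}
\newcommand{\Ch}{\operatorname{Ch}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\begin{document}
\title[Simultaneous control without separation]{Simultaneous Control of Wave Systems without Separation of the Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $n$ Dirichlet wave equations with smooth metrics on a smooth bounded domain of $\R^d$, driven by one interior control. Earlier results require the characteristic cones to be disjoint over the control region; we allow them to intersect. Under the geometric control condition (GCC) for each metric, we prove controllability up to finite codimension provided that no two of the geodesic flows, in the domain or on its boundary, share a locally invariant manifold of unit covectors over the control region. For an open dense set of $n$-tuples of metrics, independent of the control region and time, GCC alone implies exact controllability. Finally, consider mutually conformal metrics which are real-analytic (or only smooth if $d\le2$) and satisfy the above condition on the whole boundary. For these we identify the obstruction exactly: GCC implies controllability up to finite codimension for all regions and times if and only if no two speeds agree to second order along a geodesic arc.
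\end{abstract}

\maketitle
{\footnotesize\tableofcontents}

\section{Introduction}

Fix $d\ge1$, $n\ge2$ and a bounded connected open set $\Omega\subset\R^d$ with smooth boundary. Let $K_1,\dots,K_n$ be smooth fields of real symmetric positive definite matrices on $\overline\Omega$. We write
\[
g_j=K_j^{-1},\qquad \kappa_j=(\det K_j)^{-1/2},\qquad
\Delta_j=\kappa_j^{-1}\operatorname{div}(\kappa_jK_j\nabla\,\cdot),\qquad
a_j(x,\xi)=K_j(x)\xi\cdot\xi .
\]
Given $T>0$, nonzero real numbers $b_1,\dots,b_n$ and a nonempty relatively open set $\omega\subset\overline\Omega$, we study the system
\begin{equation}\label{eq:sys}
\left\{
\begin{array}{ll}
(\p_t^2-\Delta_j)u_j=b_jf\mathbf 1_\omega&\text{in }]0,T[\times\Omega,\\
u_j=0&\text{on }]0,T[\times\p\Omega,
\end{array}\right.\qquad 1\le j\le n .
\end{equation}
Its state $(u_j,\p_tu_j)_j$ lies in $(H^1_0\times L^2)^n$, and one control $f\in L^2(]0,T[\times\omega)$ acts on all the equations.

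\begin{defi}
The system \eqref{eq:sys} is \emph{exactly controllable} if every state can be reached from $0$ at time $T$. It is \emph{controllable up to finite codimension} if the states so reached form a subspace of finite codimension.
\end{defi}

In the second case the reachable space is closed, being the range of a bounded operator. If $\mathbb P$ is the orthogonal projector onto it, the system is $\mathbb P$-exactly controllable in the terminology of \cite{Niu}.

Let $\mathcal H=(L^2\times H^{-1})^n$. For $V\in\mathcal H$, let $v_1,\dots,v_n$ solve the free Dirichlet problems $(\p_t^2-\Delta_j)v_j=0$ with Cauchy data $V$. For the natural norm on $\mathcal H$ this evolution is a unitary group $e^{-it\A}$, and $\A$ has compact resolvent. Put
\[
\Ob V=\sum_{j=1}^n b_j\kappa_jv_j,\qquad
\|\Ob V\|_T=\|\Ob V\|_{L^2(]0,T[\times\omega)},\qquad
\|V\|_{-1}=\|\langle\A\rangle^{-1}V\| .
\]
Up to an isomorphism, $\Ob$ is the adjoint of the map from controls to final states \cite{Lions}. Hence controllability up to finite codimension means that $\Ob$ has closed range and finite dimensional kernel. This is equivalent to the weak observability inequality
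\begin{equation}\label{eq:weak}
\|V\|^2\le C\bigl(\|\Ob V\|_T^2+\|V\|_{-1}^2\bigr),\qquad V\in\mathcal H .
\end{equation}
Exact controllability means that, in addition, the kernel is trivial. Two conditions are classically attached to these properties.

\begin{defi}
The pair $(\omega,T)$ satisfies \emph{GCC} if, for each $j$, every ray of $g_j$ (see Section~\ref{sec:geo}) passes over $\omega$ at some time in $]0,T[$.
\end{defi}

\begin{defi}
\emph{Unique continuation of eigenfunctions} (UC) holds if, for every $\lambda\in\R$, the only solution $(\varphi_j)_j\in(H_0^1)^n$ of
\begin{equation}\label{eq:UC}
-\Delta_j\varphi_j=\lambda^2\varphi_j\ \text{ in }\Omega\quad(1\le j\le n),\qquad
\sum_jb_j\kappa_j\varphi_j=0\ \text{ in }\omega
\end{equation}
is zero.
\end{defi}

The work closest to ours is the following.
\begin{itemize}
\item For one equation, GCC implies exact controllability by Bardos, Lebeau and Rauch \cite{BLR}. The propagation of measures needed when rays are not unique is due to Burq \cite{Burq} and to Burq, Dehman and Le Rousseau \cite{BDL}.
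\item Lazar and Zuazua \cite{LZ} and Lazar \cite{Lazar} observed sums of waves by means of defect measures. They assume that the characteristic sets are disjoint over $\omega$.
\item Niu \cite{Niu} proved that \eqref{eq:sys} is controllable up to finite codimension if GCC holds, rays have finite order of contact with $\p\Omega$, and
\begin{equation}\label{eq:order}
K_1>K_2>\dots>K_n\quad\text{in }\omega .
\end{equation}
With UC, exact controllability follows. The same paper shows that UC can fail. It also shows, following Uhlenbeck \cite{Uhl}, that UC is residual for two equations in dimension one or two.
\item Equations with different speeds that are coupled through lower order terms are treated in \cite{DLL,LN}.
\end{itemize}

Condition \eqref{eq:order} excludes isotropic media whose speeds cross in $\omega$. It also excludes anisotropic media in which the faster wave depends on the direction. We know of no earlier general result for \eqref{eq:sys} in these situations, and they are the subject of this paper.

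\subsection{Plan of the paper}
Section~\ref{sec:main} states the results and Section~\ref{sec:geo} collects the geometry. Section~\ref{sec:high} proves the high frequency estimate for general metrics. Section~\ref{sec:conf} determines the critical order of contact for conformal metrics. Section~\ref{sec:gen} treats unique continuation and genericity. The Appendix proves a uniqueness theorem for quadratic Schr\"odinger equations.

\subsection{Ideas of the proof}
As in \cite{LZ,Niu}, we argue by contradiction and attach a measure to each wave. We do not separate the supports of these measures. We show that cancellation forces two of them to coincide locally, which produces a set invariant under two flows.

This argument cannot distinguish two speeds that agree to first order along a geodesic. In that case we rescale around a ray selected by averaging, in the spirit of the method of limit operators \cite{RRS}. The limit is a linear relation between tempered solutions of different quadratic Schr\"odinger equations. We exclude it using complex characteristic varieties and the growth of the Bargmann transform.

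For the low frequencies we regard \eqref{eq:UC} as a local overdetermined system and count jets. The principle that generic overdetermined systems have no solutions is familiar from \cite[\S2.3.8]{Gromov}.

\section{Main results}\label{sec:main}

Let $H_f=\p_\xi f\cdot\p_x-\p_xf\cdot\p_\xi$ be the Hamiltonian field of $f$. We denote by $a_j'$ the quadratic form on $T^*\p\Omega$ dual to the metric induced by $g_j$, and by $\iota:T^*\R^d|_{\p\Omega}\to T^*\p\Omega$ the restriction of covectors. Submanifolds are nonempty and need not be closed.

\begin{defi}
A \emph{resonant manifold of $\Omega$} is a submanifold of $T^*\Omega$ which, for some $j\ne l$, is contained in $\{a_j=a_l=1\}$ and is tangent to both $H_{a_j}$ and $H_{a_l}$. Resonant manifolds of $\p\Omega$ are defined in the same way with $a_j',a_l'$.

A covector over $\Omega$ is \emph{resonant} if it lies on a resonant manifold of $\Omega$. A covector $\rho$ over $\p\Omega$ is \emph{resonant} if $\iota\rho$ lies on a resonant manifold of $\p\Omega$. We write $\mathcal R$ for the closure of the set of resonant covectors.
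\end{defi}

\begin{thm}\label{thm:A}
Suppose that, for each $j$, every ray of $g_j$ passes at some time in $]0,T[$ through a covector which lies over $\omega$ and outside $\mathcal R$. Then \eqref{eq:sys} is controllable up to finite codimension, and it is exactly controllable if and only if UC holds.

In particular, this applies when GCC holds and no covector over $\omega$ is resonant.
\end{thm}

\begin{rem}
Under \eqref{eq:order}, the sets $\{a_j=a_l=1\}$ and $\{a'_j=a'_l=1\}$ are empty over $\omega$. So Theorem~\ref{thm:A} contains the two controllability statements of \cite{Niu} recalled above, with no hypothesis on the order of contact with $\p\Omega$. All iterated Poisson brackets of $a_j$ and $a_l$ vanish on a resonant manifold of this pair. Resonance over $\omega$ is therefore excluded if at each point of $\{a_j=a_l=1\}$ over $\omega$ some bracket is nonzero, and likewise on the boundary.
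\end{rem}

Generically, GCC is the only hypothesis needed. Let $\mathcal M$ be the space of tuples $(K_1,\dots,K_n)$, with the $C^\infty(\overline\Omega)$ topology. Let $\mathcal G\subset\mathcal M$ consist of the tuples for which \eqref{eq:sys} is exactly controllable for \emph{every} $(\omega,T)$ satisfying GCC and \emph{all} nonzero $b_1,\dots,b_n$.

\begin{thm}\label{thm:B}
For all $d\ge1$ and $n\ge2$:
\begin{enumerate}
\item $\mathcal G$ contains an open dense subset of $\mathcal M$;
\item there is $N=N(n,d)$ such that, for every $(K_j)_j\in\mathcal M$, we have $(e^{f_j}K_j)_j\in\mathcal G$ for Lebesgue almost every tuple $(f_j)_j$ of real polynomials of degree at most $N$.
\end{enumerate}
\end{thm}

\begin{rem}
For $d\ge2$, the tuples with $K_1-K_2$ indefinite at every point form a nonempty open set. On this set the characteristic cones intersect over every point, so \eqref{eq:order} holds for no $\omega$.
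\end{rem}

We turn to the conformal case $K_j=c_j^2K$, where $K$ is a smooth positive definite matrix field and the speeds $c_j$ are smooth and positive on $\overline\Omega$. Isotropic media correspond to $K=\mathrm{Id}$.

\begin{defi}
A \emph{contact arc of order $m$} and length $L>0$ is a unit speed geodesic $[0,L]\to\Omega$ of some $g_j$ along which, for some $l\ne j$, the function $c_j-c_l$ vanishes together with all its partial derivatives of order at most $m$.
\end{defi}

By Lemma~\ref{lem:conf}, resonance in $\Omega$ amounts to contact of order one. Resonance in $\p\Omega$ amounts to contact of order one of the restricted speeds along a geodesic of $\p\Omega$. The true obstruction in the interior is contact of order two.

\begin{thm}\label{thm:C}
Let $K_j=c_j^2K$.
\begin{enumerate}
\item Suppose that
\begin{enumerate}
\item either $d\le2$, or $K,c_1,\dots,c_n$ are real-analytic in $\Omega$;
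\item $(\omega,T)$ satisfies GCC;
\item no covector over $\omega\cap\p\Omega$ is resonant;
\item $\omega\cap\Omega$ contains no contact arc of order two.
\end{enumerate}
Then \eqref{eq:sys} is controllable up to finite codimension, and it is exactly controllable if and only if UC holds.
\item If there is a contact arc of order two and length $T$, then \eqref{eq:sys} is not controllable up to finite codimension, whatever $\omega$ is.
\end{enumerate}
Consequently, if \textup{(a)} holds and $\p\Omega$ has no resonant manifold, then GCC implies controllability up to finite codimension for all $(\omega,T)$ if and only if there is no contact arc of order two.
\end{thm}

\begin{coro}\label{cor}
Let $K,c_1,\dots,c_n$ be real-analytic in $\Omega$, with the $c_j$ pairwise distinct at each point of $\p\Omega$. Fix any $(\omega,T)$ satisfying GCC. Then \eqref{eq:sys} is controllable up to finite codimension if and only if there is no contact arc of order two.
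\end{coro}

\begin{exa}
Let $d\ge2$, $n=2$, $\Omega=\{|x|<2\}$, $K=\mathrm{Id}$ and
\[
c_1=1+|x|^2,\qquad c_2=c_1\exp\bigl((|x|^2-1)^m\bigr).
\]
The speeds agree exactly on the unit sphere, whose great circles are geodesics of $g_1$. Every $\omega$ satisfying GCC meets this sphere, so \eqref{eq:order} fails. For $m=1,2$, GCC nevertheless implies controllability up to finite codimension. For integers $m\ge3$ this property fails for every $\omega$ and every $T$.
\end{exa}

\begin{rem}
For general metrics, Theorem~\ref{thm:A} gives only a sufficient condition. For conformal metrics which are smooth but not analytic, in dimension $d\ge3$, we leave open the case of contact of order one but not two. We also do not determine the critical order of contact along $\p\Omega$.
\end{rem}

\section{Geometric Preliminaries}\label{sec:geo}

\subsection{Rays}
Extend the coefficients smoothly beyond $\overline\Omega$, and let $z$ be a defining function of $\p\Omega$, positive in $\Omega$. Put $X_j=\frac12H_{a_j}$. A point of $\{a_j=1\}$ over $\p\Omega$ is \emph{hyperbolic} if $X_jz\ne0$, and \emph{glancing} otherwise. The gliding field is defined near the boundary by
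\[
X_j^G=X_j+\frac{X_j^2z}{a_j(x,dz)}H_z .
\]
A \emph{ray} of $g_j$ is a generalised bicharacteristic of $a_j-\tau^2$ with $\tau=-1$, parametrised by $t\in\R$; see \cite[\S24.3]{Hor}. It lies in $\{a_j=1\}$ and follows $X_j$ over $\Omega$. At a hyperbolic point it is reflected, and it lies over $\Omega$ just before and just after; both one-sided limits count as points of the ray. At a glancing point it is differentiable, with derivative $X_j$ if $X_j^2z>0$ and $X_j^G$ otherwise. We do not assume that a ray is determined by one of its points.

We shall use two facts. First, an arc of a ray made of glancing points is an integral curve of $X_j^G$. Indeed $X_jz$ vanishes along it, which rules out $X_j^2z>0$. Second, $X_j^G$ is tangent to the glancing set, and $\iota$ maps this set diffeomorphically onto $\{a_j'=1\}$ and sends $X_j^G$ to $\frac12H_{a_j'}$. This is immediate in boundary normal coordinates for $g_j$.

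\subsection{Common invariant manifolds}
The next lemma is an elementary form of the orbit theorem \cite{Sus}.

\begin{lem}\label{lem:orbit}
Let $Z_1,Z_2$ be smooth vector fields on a manifold $U$, and let $F\subset U$ be closed and nonempty. Suppose that the integral curves of $Z_1$ and $Z_2$ through each point of $F$ stay in $F$ for small positive and negative times. Then $F$ contains a submanifold tangent to both fields.
\end{lem}

\begin{proof}
By connectedness, the maximal integral curves through points of $F$ lie in $F$. Take a submanifold $\Lambda\subset F$ of maximal dimension, possibly zero. If one of the fields were not tangent to $\Lambda$ at some point, flowing out a small piece of $\Lambda$ would give a submanifold of higher dimension inside $F$.
\end{proof}

\begin{lem}\label{lem:conf}
Let $K_j=c_j^2K$. An open subset of $\Omega$ carries a resonant covector if and only if it contains a contact arc of order one. The same holds in $\p\Omega$, for the induced metrics and the restricted speeds.
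\end{lem}

\begin{proof}
Write $a_l=(1+\phi(x))a_j$. On $\{a_j=a_l=1\}$ we have $\phi=0$ and $H_{a_l}-H_{a_j}=H_\phi$. Let $\Lambda$ be a resonant manifold of this pair. Then $X_j\phi$ vanishes on $\Lambda$, and $H_\phi$ is tangent to $\Lambda$. Hence $0=H_\phi X_j\phi=-a_j(x,d\phi)$ on $\Lambda$. So the integral curves of $X_j$ in $\Lambda$ project to contact arcs of order one. Conversely, the two Hamiltonian fields agree along the lift of such an arc, and a short open piece of this lift is a resonant manifold. The proof on $\p\Omega$ is identical.
\end{proof}

\section{High Frequency Estimates}\label{sec:high}

\subsection{Frequency localisation and semiclassical measures}
Conservation of energy gives a constant $C_0$ such that
\begin{equation}\label{eq:time}
\|\Ob V\|_T^2\le\|\Ob V\|_{T-\delta}^2+C_0\delta\|V\|^2,\qquad 0<\delta<T .
\end{equation}

\begin{lem}\label{lem:loc}
If \eqref{eq:weak} fails, there are $\lambda_k\to+\infty$ and $V_k\in\mathcal H$ such that
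\begin{equation}\label{eq:seq}
\|V_k\|=1,\qquad V_k=\mathbf 1_{\{|\A-\lambda_k|\le\lambda_k^{1/4}\}}V_k,\qquad \|\Ob V_k\|_T\to0 .
\end{equation}
\end{lem}

\begin{proof}
Take unit vectors $Z_k$ with $\varepsilon_k^2=\|\Ob Z_k\|_T^2+\|Z_k\|_{-1}^2\to0$. Fix $\delta\in]0,T[$ and $\psi\in C_c^\infty(]0,\delta[)$ with $\|\hat\psi\|_{L^2}=1$. Set
\[
Z_{k,\lambda}=\int\psi(s)e^{i\lambda s}e^{-is\A}Z_k\,ds=\hat\psi(\A-\lambda)Z_k .
\]
By the spectral theorem $\int\|Z_{k,\lambda}\|^2d\lambda=1$. Moreover
\[
\int\Bigl(\|(\A-\lambda)Z_{k,\lambda}\|^2+\varepsilon_k^{-2}\langle\lambda\rangle^{-2}\|Z_{k,\lambda}\|^2
+\varepsilon_k^{-2}\|\Ob Z_{k,\lambda}\|_{T-\delta}^2\Bigr)d\lambda\le C_\delta .
\]
Here the first two terms are bounded by the spectral theorem and the rapid decay of $\hat\psi$, and the third by Plancherel's formula in $s$. So for some $\lambda=\lambda_k$ we have $Z_{k,\lambda}\ne0$, and the integrand is at most $C_\delta\|Z_{k,\lambda}\|^2$.

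It follows that $|\lambda_k|\to\infty$, and that the normalised vectors $\tilde V_k=Z_{k,\lambda_k}/\|Z_{k,\lambda_k}\|$ satisfy $\|(\A-\lambda_k)\tilde V_k\|^2\le C_\delta$ and $\|\Ob\tilde V_k\|_{T-\delta}\to0$. Projecting on $\{|\A-\lambda_k|\le|\lambda_k|^{1/4}\}$ changes $\tilde V_k$ by $o(1)$. Complex conjugation allows us to take $\lambda_k>0$. By \eqref{eq:time}, $\limsup\|\Ob\tilde V_k\|_T^2\le C_0\delta$, and a diagonal choice with $\delta\to0$ gives \eqref{eq:seq}.
\end{proof}

Consider a sequence satisfying \eqref{eq:seq} and put $h=h_k=1/\lambda_k$. Extend the corresponding waves $v_j^k$ by zero outside $\Omega$. Along a subsequence they have semiclassical measures $\mu_j$ on $\R\times T^*\R^d$ \cite{GL}, defined by
\[
\int\bigl(\beta(t,x,hD_x)v_j^k(t),v_j^k(t)\bigr)_{L^2}\,dt\longrightarrow\int\beta\,d\mu_j,\qquad\beta\in C_c^\infty ,
\]
where $D=-i\p$. Since $(hD_t+1)v_j^k\to0$, the space-time semiclassical measure is $\mu_j\otimes\delta_{\tau=-1}$. The functions $h\nabla v_j^k(t)$ are bounded in $L^2(\R^d)$, and $\sum_j\|v_j^k(t)\|^2_{L^2}$ is bounded below because only positive frequencies occur. Hence the $\mu_j$ are not all zero. We write
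\[
S_j=\operatorname{supp}\mu_j,\qquad S=S_1\cup\dots\cup S_n .
\]
We use the following propagation theorem for the measure of an $L^2$-bounded sequence of free Dirichlet waves with frequencies of size $1/h$. It requires no assumption on the order of contact with $\p\Omega$.

\begin{prop}[\cite{Burq}; in semiclassical form, \cite{BDL}]\label{prop:prop}
The set $S_j$ lies in $\{x\in\overline\Omega,\ a_j=1\}$ and is a union of graphs $\{(t,\gamma(t)):t\in\R\}$ of rays $\gamma$ of $g_j$.
\end{prop}

\subsection{Proof of Theorem~\ref{thm:A}}
Choose an open set $\tilde\omega\subset\R^d$ with $\tilde\omega\cap\overline\Omega=\omega$.

\subsubsection{Step 1: Cancellation forces resonance}

\begin{prop}\label{prop:res}
If an open set $U\subset\,]0,T[\times T^*\tilde\omega$ meets $S$, then $S\cap U$ contains a point $(t,\rho)$ with $\rho$ resonant.
\end{prop}

\begin{proof}
Every point of $S\cap U$ belongs to at least two of the $S_j$. Indeed, suppose that it belongs to $S_j$ only. Take $\beta\in C_c^\infty(U)$, nonzero at this point and vanishing on the other $S_l$. Applying $\beta(t,x,hD_x)$ to $\sum_lb_l\kappa_lv_l^k$ and using \eqref{eq:seq}, we get $\int|\beta b_j\kappa_j|^2d\mu_j=0$, which is false.

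Choose a point of $S\cap U$ for which the set $J$ of indices of the supports containing it has minimal cardinality. Shrink $U$ around this point so that it misses the closed sets $S_l$, $l\notin J$. By minimality,
\[
S_j\cap U=S\cap U=:F\qquad\text{for all }j\in J .
\]
Fix two distinct indices $j,l\in J$.

Suppose first that $F$ has a point over $\Omega$. Replace $U$ by its part over $\Omega$. By Proposition~\ref{prop:prop}, Lemma~\ref{lem:orbit} applies to $\p_t+X_j$ and $\p_t+X_l$. It gives a submanifold $\Lambda\subset F$ tangent to both. Near a point of $\Lambda$ where the map $(t,\rho)\mapsto\rho$ has maximal rank, the image of $\Lambda$ is a submanifold. It lies in $\{a_j=a_l=1\}$ and is tangent to $X_j$ and $X_l$, so it is resonant.

Suppose now that $F$ lies over $\p\Omega$. A hyperbolic point of $S_j$ is a limit of points of $S_j$ over $\Omega$. So all the points of $F$ are glancing for $g_j$, and likewise for $g_l$. A ray in $S_j$ through a point of $F$ is continuous there. It therefore stays in $F$ for a short time, during which it follows $X_j^G$. The same holds for $l$. We apply Lemma~\ref{lem:orbit} to $\p_t+X_j^G$ and $\p_t+X_l^G$, and argue as before with the map $(t,\rho)\mapsto\iota\rho$. This produces a resonant manifold of $\p\Omega$.
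\end{proof}

If \eqref{eq:weak} failed, some $S_j$ would contain the graph of a ray. By Proposition~\ref{prop:res}, all the points of this ray over $]0,T[\times\omega$ would belong to $\mathcal R$. This contradicts the hypothesis of Theorem~\ref{thm:A}, so \eqref{eq:weak} holds.

\subsubsection{Step 2: Invisible solutions}
The compactness-uniqueness argument of \cite{BLR}, used in this setting in \cite{Lazar,Niu}, completes the proof.

\begin{lem}\label{lem:CU}
If \eqref{eq:weak} holds, exact controllability is equivalent to UC.
\end{lem}

\begin{proof}
The space $\mathcal N=\{V:\|\Ob V\|_T=0\}$ is finite dimensional. By \eqref{eq:time}, inequality \eqref{eq:weak} also holds at time $T-\delta$ for small $\delta$. Let $V\in\mathcal N$ and $V_s=(e^{-is\A}V-V)/s$ for $0<s<\delta$. Then $\|\Ob V_s\|_{T-\delta}=0$ and $\|V_s\|_{-1}\le\|V\|$, so $V_s$ is bounded in $\mathcal H$. Thus $V\in D(\A)$, and $\A V\in\mathcal N$ because $\Ob\A V=i\p_t\Ob V$. Hence $\mathcal N\neq\{0\}$ if and only if $\mathcal N$ contains an eigenvector of $\A$, that is, if and only if \eqref{eq:UC} has a nonzero solution.
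\end{proof}

\section{Conformal Metrics}\label{sec:conf}

Throughout this section $K_j=c_j^2K$.

\subsection{A counterexample: proof of Theorem~\ref{thm:C}(2)}
Let $x(t)$, $0\le t\le T$, be a contact arc of order two, say for $g_1$ and $g_2$. The Gaussian beam construction \cite{Ral} gives functions
\[
\zeta^h=h^{1-d/4}A(t,x)e^{i\psi(t,x)/h}
\]
with the following properties. The amplitude $A$ is smooth, supported in a thin tube around $\{(t,x(t))\}$ and nonzero on this curve. The phase satisfies $\p_t\psi=-1$ on the curve, and $\operatorname{Im}\psi$ is comparable to $|x-x(t)|^2$. Finally $(\p_t^2-\Delta_1)\zeta^h=O(h^{1/2})$ in $L^2(\Omega)$, uniformly in $t$.

The second order coefficients of $\Delta_2-\Delta_1$ are $O(|x-x(t)|^3)$, and its first order coefficients are $O(|x-x(t)|^2)$. Each factor $|x-x(t)|$ contributes $h^{1/2}$ to the $L^2$ norm. Therefore $(\p_t^2-\Delta_2)\zeta^h=O(h^{1/2})$ as well.

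For $j=1,2$, let $\zeta_j^h$ be the free Dirichlet wave of $g_j$ with the same Cauchy data as $\zeta^h$. Then $\zeta_j^h-\zeta^h=O(h^{1/2})$ in the energy norm. Take $v_1=\p_t\zeta_1^h/b_1$, $v_2=-\p_t\zeta_2^h/b_2$ and $v_j=0$ for $j>2$. Their data $V^h$ are bounded in $\mathcal H$, have norm bounded below, and tend weakly to $0$. On the other hand,
\[
\Ob V^h=(\kappa_1-\kappa_2)\p_t\zeta^h+O(h^{1/2})\longrightarrow0\quad\text{in }L^2(]0,T[\times\Omega).
\]
So \eqref{eq:weak} fails for every $\omega$.\qed

\subsection{Rescaled limits of the speeds}
The main step towards Theorem~\ref{thm:C}(1) is the following.

\begin{prop}\label{prop:int}
Assume \textup{(a)} and \textup{(d)} of Theorem~\ref{thm:C}, and let $V_k$ satisfy \eqref{eq:seq}. Then $S$ has no point over $]0,T[\times(\omega\cap\Omega)$.
\end{prop}

If $d=1$, contact arcs of any order are just intervals on which two speeds coincide. The claim then follows from Proposition~\ref{prop:res} and Lemma~\ref{lem:conf}.

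Let $d\ge2$ and suppose, after relabelling, that $(t_0,\rho_0)\in S_1$ lies over $]0,T[\times(\omega\cap\Omega)$. Put
\[
\phi_j=c_j^2/c_1^2-1,\qquad\text{so that}\qquad a_j=(1+\phi_j)a_1 .
\]
For $\rho$ near $\rho_0$ in $T^*\Omega$, let $(x(t,\rho),\xi(t,\rho))$ be the integral curve of $X_1$ which passes through $\rho$ at time $t_0$. By Proposition~\ref{prop:prop}, we may move $(t_0,\rho_0)$ slightly along its own curve without leaving $S_1$. Below, convergence in $C^\infty$ means locally uniform convergence of all derivatives.

\begin{lem}\label{lem:limits}
After such a move, the following holds for every sufficiently small open interval $I\ni t_0$ and compact neighbourhood $B$ of $\rho_0$. Let $j\ge2$ and $\rho_k\to\rho_*$ in $B$. Along a subsequence, there are numbers $N_k>0$ such that
\begin{equation}\label{eq:limits}
\frac{\phi_j\bigl(x(t,\rho_k)+\sqrt{h_k}\,Y\bigr)}{h_kN_k}\longrightarrow P_j(t,Y)\quad\text{in }C^\infty(I\times\R^d),
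\end{equation}
where $P_j$ is a polynomial of degree at most two in $Y$, and one of the following holds:
\begin{enumerate}
\item[(i)] $N_k=1$, and $P_j(t,\cdot)$ has degree two for $t$ in a dense open subset of $I$;
\item[(ii)] $N_k\to\infty$, and $P_j(t,\cdot)\ne0$ for $t$ in a dense open subset of $I$.
\end{enumerate}
\end{lem}

\begin{proof}
We write $x_k(t)=x(t,\rho_k)$ and extract subsequences freely.

\emph{The analytic case.} We use the Bautin ideal argument, as in \cite{FY}. Let $F(t,\rho)=\sum_pF_p(\rho)(t-t_0)^p$ be holomorphic near $(t_0,\rho_0)$. Thus $|F_p|\le Cr^{-p}$ on a fixed complex neighbourhood of $\rho_0$, for some $r>0$. The germs of the $F_p$ at $\rho_0$ generate an ideal, which is already generated by $F_0,\dots,F_q$ for some $q$.

We apply Cartan's theorem on division with bounds \cite[Ch.~II, \S D]{GR}. It states that a bounded holomorphic function $G$ on the fixed neighbourhood, whose germ lies in this ideal, can be written $\sum_{p\le q}G_pF_p$ on a smaller neighbourhood with $\sup|G_p|\le C\sup|G|$. The smaller neighbourhood and $C$ do not depend on $G$. Applying this to every coefficient of $F$, we get
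\[
\sup_{|t-t_0|\le r/2}|F(t,\rho)|\le C\max_{p\le q}|F_p(\rho)|\qquad(t\in\C,\ \rho\in B)
\]
for small $B$. Let $\nu_k=\max_{p\le q}|F_p(\rho_k)|$ and write $F(\cdot,\rho_k)=\nu_kf_k$, with $f_k=1$ if $\nu_k=0$. By Montel's theorem, $f_k$ converges in $C^\infty(I)$ to an analytic function which is not identically zero.

We apply this to $\phi_j(x(t,\rho))$ and to the components of $\nabla\phi_j(x(t,\rho))$. By Taylor's formula,
\[
h^{-1}\phi_j(x_k+\sqrt hY)=h^{-1}\phi_j(x_k)+h^{-1/2}\nabla\phi_j(x_k)\cdot Y+\tfrac12\nabla^2\phi_j(x_k)Y\cdot Y+O(\sqrt h)
\]
in $C^\infty$. Each of the $d+1$ coefficients of the affine part is a nonnegative number times a function of $t$ with a nonzero analytic limit. If the largest of these numbers tends to infinity, we call it $N_k$ and obtain (ii). If it stays bounded, we take $N_k=1$. In that case $\phi_j$ and $\nabla\phi_j$ vanish along the geodesic $x(t,\rho_*)$. By (d), $\nabla^2\phi_j(x(t,\rho_*))$ does not vanish on any interval, and (i) follows.

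\emph{The smooth case with $d=2$.} By (d), the minimum of the order of vanishing of $\phi_j$ on any subarc of the geodesic $x(t,\rho_0)$ is at most two. This minimum is attained on an open set. Passing to subarcs successively for $j=2,\dots,n$, and moving $(t_0,\rho_0)$ into the last one, we may assume that locally
\[
\phi_j=\tilde\phi_j\,y^{m_j},\qquad m_j\in\{0,1,2\}.
\]
Here $y$ is a defining function of the geodesic, and $\tilde\phi_j$ is smooth and nowhere zero.

The submanifold $\{y=X_1y=0\}$ is invariant under $X_1$. Hence $X_1^2y=\alpha y+\beta X_1y$ near $\rho_0$, with $\alpha,\beta$ smooth. So $y(x_k(t))$ solves a linear second order equation whose coefficients converge in $C^\infty$. Normalising its Cauchy data, we write $y(x_k(t))=\nu_kf_k(t)$, where $\nu_k\ge0$ and $f_k$ converges to a nonzero solution $f$ of the limit equation. The zeros of $f$ are isolated.

Put $M_k=1$ if $\nu_k/\sqrt h$ has a finite limit $\nu$, and $M_k=\nu_k/\sqrt h$ if this ratio tends to infinity. Then $y(x_k+\sqrt hY)/(\sqrt hM_k)$ converges to $\nu f(t)+\nabla y(x(t,\rho_*))\cdot Y$ in the first case, and to $f(t)$ in the second. Thus \eqref{eq:limits} holds with $N_k=h^{m_j/2-1}M_k^{m_j}$. We obtain (i) if $m_j=2$ and $M_k=1$, and (ii) otherwise.
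\end{proof}

\subsection{Proof of Proposition~\ref{prop:int}}
Let $(e_\alpha)_{\alpha\in\mathbb N^d}$ be the Hermite basis of $L^2(\R^d)$. Let $\X\subset\mathcal S'(\R^d)$ be the Hilbert space with norm
\[
\|W\|_\X^2=\sum_\alpha(1+|\alpha|)^{-d-1}|(W,e_\alpha)|^2 .
\]
We shall contradict the following statement, which is proved in the Appendix.

\begin{prop}\label{prop:Liou}
Let $I$ be an open interval. Let $H(t,Y,\eta)$ be a real quadratic form in $(Y,\eta)\in\R^{2d}$, smooth in $t\in I$, with $\p_\eta^2H>0$, and let $H^w$ be its Weyl quantisation. Let $\theta\in C^\infty(I;\C)$ and $\mathsf L=i\p_t-H^w-\theta$. Suppose that $W_1,\dots,W_n\in L^2(I;\X)$ satisfy
\[
W_1+\dots+W_n=0,\qquad\mathsf LW_1=0 .
\]
Suppose also that for each $j\ge2$ there is a polynomial $Q_j(t,Y)$ of degree at most two in $Y$, with coefficients in $C^\infty(I;\C)$, for which one of the following holds:
\begin{enumerate}
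\item[(i)] $\mathsf LW_j=Q_jW_j$, and $Q_j(t,\cdot)$ has degree two for $t$ in a dense open set;
\item[(ii)] $Q_jW_j=0$, and $Q_j(t,\cdot)\ne0$ for $t$ in a dense open set.
\end{enumerate}
Then $W_1=0$.
\end{prop}

\subsubsection{Step 1: Reduction to Schr\"odinger equations}
Put $w_j=b_j\kappa_je^{it/h}v_j^k$, omitting the index $k$. In $\Omega$ the wave equation becomes
\begin{equation}\label{eq:schr}
ih\p_tw_j=\tfrac12(L_j-1)w_j+hr_j,\qquad r_j=\tfrac h2\p_t^2w_j ,
\end{equation}
where
\[
L_j=-h^2\kappa_j\Delta_j\kappa_j^{-1}=(1+\phi_j)\,a_1(x,hD)+h\beta_j(x)\cdot hD+h^2\gamma_j(x).
\]
The functions $\beta_j,\gamma_j$ are smooth, and the coefficients of $a_1(x,hD)$ stand on the left. By \eqref{eq:seq}, $\p_t^2w_j=O(h^{-1/2})$ in $L^2$. So there are positive numbers $\varepsilon_k\to0$ which bound the norms of the $r_j$ and of $\sum_jw_j$ in $L^2(]0,T[\times\omega)$.

\subsubsection{Step 2: Choice of a ray}
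Take $I\Subset\,]0,T[$ and $B$ as in Lemma~\ref{lem:limits}. Take $\chi\in C_c^\infty(\omega\cap\Omega)$ equal to $1$ near all the points $x(t,\rho)$ with $t\in\overline I$ and $\rho\in B$. For $\rho\in B$ define
\[
(\T_\rho w)(t,Y)=h^{d/4}\exp\Bigl(-\frac{it\,(a_1(\rho)+1)}{2h}-\frac{i\,\xi(t,\rho)\cdot Y}{\sqrt h}\Bigr)(\chi w)\bigl(t,x(t,\rho)+\sqrt hY\bigr).
\]
The flow of $X_1$ preserves Lebesgue measure. Plancherel's formula in $\xi$ therefore gives
\[
\int_B|(\T_\rho w(t),e_\alpha)|^2d\rho\le(2\pi h)^d\|\chi w(t)\|_{L^2}^2 .
\]
Summing over $\alpha$ with the weights of $\X$, we find
\begin{equation}\label{eq:upper}
\int_B\|\T_\rho w\|^2_{L^2(I;\X)}\,d\rho\le Ch^d\|\chi w\|^2_{L^2(I\times\R^d)} .
\end{equation}

Let $m(\rho)^2=\int_I|(\T_\rho w_1(t),e_0)|^2dt$. The integrand, divided by $(2\pi h)^d$, is the Husimi density of $\chi w_1(t)$ at the point $(x(t,\rho),\xi(t,\rho))$. These densities converge weakly to the semiclassical measure $|\chi b_1\kappa_1|^2\mu_1$. As $(t,\rho)$ runs over $I\times B$, the points $(t,x(t,\rho),\xi(t,\rho))$ cover a neighbourhood of $(t_0,\rho_0)\in S_1$. Hence, for large $k$,
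\begin{equation}\label{eq:lower}
\int_Bm(\rho)^2d\rho\ge ch^d,\qquad c>0 .
\end{equation}
Comparing \eqref{eq:upper} and \eqref{eq:lower}, we find $\rho_k\in B$ such that $m(\rho_k)>0$ and
\[
\sum_j\|\T_{\rho_k}w_j\|^2+\varepsilon_k^{-2}\Bigl(\bigl\|\T_{\rho_k}\textstyle\sum_jw_j\bigr\|^2+\displaystyle\sum_j\|\T_{\rho_k}r_j\|^2\Bigr)\le C\,m(\rho_k)^2 .
\]
All the norms here are those of $L^2(I;\X)$, and $C$ does not depend on $k$.

Set $W_j^k=\T_{\rho_k}w_j/m(\rho_k)$ and $R_j^k=\T_{\rho_k}r_j/m(\rho_k)$. After extraction, $\rho_k\to\rho_*$, the conclusion of Lemma~\ref{lem:limits} holds for every $j\ge2$, and in $L^2(I;\X)$ we have
\begin{equation}\label{eq:weaklim}
W_j^k\rightharpoonup W_j,\qquad R_j^k\to0,\qquad W_1+\dots+W_n=0 .
\end{equation}
By construction, $\|(W_1^k,e_0)\|_{L^2(I)}=1$.

\subsubsection{Step 3: The limit system}
Let $(x_k(t),\xi_k(t))$ be the curve through $\rho_k$, and put $\mathsf a^k=a_1(x_k+\sqrt hY,\xi_k+\sqrt hD_Y)$. We have $\dot x_k=\frac12\p_\xi a_1$, $\dot\xi_k=-\frac12\p_xa_1$ and $\xi_k\cdot\dot x_k=a_1(\rho_k)$. On any bounded set of $Y$, for large $k$, equation \eqref{eq:schr} therefore becomes
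\begin{equation}\label{eq:resc}
i\p_tW_j^k=\mathsf H_j^kW_j^k+\frac{\phi_j(x_k+\sqrt hY)}{2h}\,\mathsf a^kW_j^k+R_j^k,
\end{equation}
where
\[
\mathsf H_j^k=\frac1{2h}\Bigl(\mathsf a^k-a_1(\rho_k)-\sqrt h\,(\p_xa_1\cdot Y+\p_\xi a_1\cdot D_Y)\Bigr)+\frac12\beta_j\cdot(\xi_k+\sqrt hD_Y)+\frac h2\gamma_j .
\]
The derivatives of $a_1$ are evaluated at $(x_k,\xi_k)$, and $\beta_j,\gamma_j$ at $x_k+\sqrt hY$.

The coefficients of these differential operators converge, with all their derivatives, on compact subsets of $\overline I\times\R^d$. The limit of $\mathsf a^k$ is the constant $a_1(\rho_*)>0$. The limit of $\mathsf H_j^k$ is $H^w+\theta_j(t)$, where $\theta_j$ is a smooth scalar function and $H$ is the quadratic term in the Taylor expansion of $a_1/2$ at $(x(t,\rho_*),\xi(t,\rho_*))$. In particular $\p_\eta^2H=K_1>0$. Let $\mathsf L=i\p_t-H^w-\theta_1$.

We pass to the limit in \eqref{eq:resc} in $\mathcal D'(I\times\R^d)$, after dividing by $N_k$ when $j\geq2$. Since $\phi_1=0$, we get $\mathsf LW_1=0$. For $j\ge2$ we get
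\[
\mathsf LW_j=\bigl(\tfrac12a_1(\rho_*)P_j+\theta_j-\theta_1\bigr)W_j\ \text{ in case (i)},\qquad P_jW_j=0\ \text{ in case (ii)}.
\]
By density, these identities also hold for $\mathcal S'$-valued distributions of $t$. Proposition~\ref{prop:Liou} gives $W_1=0$.

On the other hand, let $\varphi\in C_c^\infty(\R^d)$. By \eqref{eq:resc} with $j=1$, the functions $(W_1^k,\varphi)$ are bounded in $H^1(I)$. They therefore converge strongly in $L^2(I)$. Approximating $e_0$ in $\mathcal S$ by such $\varphi$, and using the bound in $L^2(I;\X)$, we see that $(W_1^k,e_0)$ also converges strongly. Thus $\|(W_1,e_0)\|_{L^2(I)}=1$, a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:C} and Corollary~\ref{cor}}
Assume (a)--(d), and suppose that \eqref{eq:weak} fails. By GCC and Proposition~\ref{prop:prop}, $S$ has a point over $]0,T[\times\omega$. By Proposition~\ref{prop:res}, it has such a point with a resonant covector. This point cannot lie over $\Omega$, by Proposition~\ref{prop:int}, and cannot lie over $\p\Omega$, by (c). Hence \eqref{eq:weak} holds, and Lemma~\ref{lem:CU} completes the proof of (1). The final equivalence follows from (1) and (2), since $(\overline\Omega,T)$ satisfies GCC for every $T>0$.

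In Corollary~\ref{cor}, $\p\Omega$ has no resonant manifold, so the condition is sufficient by (1). Conversely, extend a contact arc of order two to a maximal geodesic in $\Omega$. By analyticity the contact persists along the whole geodesic. It therefore stays in the compact subset $\{c_j=c_l\}$ of $\Omega$ and is defined for all times. So (2) applies for every $T$.\qed

\section{Unique Continuation and Generic Properties}\label{sec:gen}

This section proves Theorem~\ref{thm:B}. Let $m_N=\binom{N+d}{d}$ be the dimension of the space of $N$-jets of functions at a point. Since $m_N\sim N^d/d!$ and $m_N-m_{N-2}=O(N^{d-1})$, we can fix $N\ge2d$ such that
\begin{equation}\label{eq:N}
m_N-n(m_N-m_{N-2})\ge d+2 .
\end{equation}
Call a subset of $\mathcal M$ \emph{large} if it has the two properties asserted for $\mathcal G$ in Theorem~\ref{thm:B}, with this $N$. Finite intersections of large sets are large. In view of Theorem~\ref{thm:A}, it suffices to prove the next two propositions.

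\subsection{Absence of resonance}

\begin{prop}
The set of tuples for which $\mathcal R=\emptyset$ is large.
\end{prop}

\begin{proof}
Fix $j\ne l$. On a resonant manifold of $\Omega$ for this pair,
\begin{equation}\label{eq:brackets}
H_{a_j}^p\log(a_l/a_j)=0,\qquad0\le p\le2d-1 .
\end{equation}
These equations are homogeneous in $\xi$. We may thus consider them on the compact manifold $\overline\Omega\times\mathbb S^{d-1}$, of dimension $2d-1$. Having no solution there is an open condition on the tuple.

Replace $K_j,K_l$ by $e^{f_j}K_j,e^{f_l}K_l$, and fix $f_j$. At a given point $(x,\xi)$, the left sides of \eqref{eq:brackets} define an affine map of $f_l$ with values in $\R^{2d}$. This map is onto. Indeed, let $\ell$ be an affine function which vanishes at $x$ and has nonzero derivative along the geodesic through $(x,\xi)$. Then $1,\ell,\dots,\ell^{2d-1}$ give a triangular matrix with nonzero diagonal.

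The solutions $(x,\xi,f_l)$ therefore form a submanifold of codimension $2d>2d-1$. Its projection to the space of polynomials is a null set. By Fubini's theorem, \eqref{eq:brackets} has no solution for almost every $(f_1,\dots,f_n)$. Taking small polynomials, we also obtain density. The same argument applies to $a_j',a_l'$ on the cosphere bundle of $\p\Omega$, which is empty if $d=1$.
\end{proof}

\subsection{Unique continuation from every open set}

\begin{prop}
The set of tuples for which UC holds for all $\omega$ and all nonzero $b_1,\dots,b_n$ is large.
\end{prop}

\begin{proof}
Let $\mathcal J$ be the space of $N$-jets at a point of tuples $(K_j)_j$. For $J\subset\{1,\dots,n\}$ with $|J|\ge2$, let $\mathcal B_J\subset\mathcal J$ be the set of jets with the following property. There exist $\lambda\in\R$ and real $N$-jets $w_j$, $j\in J$, each nonzero at the base point, such that
\begin{equation}\label{eq:jets}
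\sum_{j\in J}w_j=0,\qquad\text{the $(N-2)$-jet of }(\Delta_j+\lambda^2)(w_j/\kappa_j)\text{ vanishes for }j\in J .
\end{equation}
By the Tarski--Seidenberg theorem, $\mathcal B=\bigcup_J\mathcal B_J$ is semialgebraic.

Suppose that \eqref{eq:UC} has a nonzero solution, which we may take real. Let $J=\{j:\varphi_j\not\equiv0\}$. The zero set of a nonzero eigenfunction has empty interior. So there is $x\in\omega\cap\Omega$ with $\varphi_j(x)\ne0$ for all $j\in J$. Then $|J|\ge2$, and the functions $w_j=b_j\kappa_j\varphi_j$ show that the jet of $(K_j)_j$ at $x$ lies in $\mathcal B_J$. It is therefore enough to show that the tuples whose jets avoid $\mathcal B$ at every point form a large set.

Write $K_j=e^{f_j}K_j^0$ with $K^0=(K_j^0)_j$ fixed, and let $\kappa_j^0$ be the density of $K_j^0$. Then $w_j/\kappa_j=e^{(d/2)f_j}w_j/\kappa_j^0$. Since $w_j\ne0$, the equation $(\Delta_j+\lambda^2)(w_j/\kappa_j)=0$ can be read as an equation for $f_j$:
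\begin{equation}\label{eq:forf}
\operatorname{tr}(K_j^0\nabla^2f_j)=\Psi_j .
\end{equation}
Here $\Psi_j$ is a smooth function of $\lambda$, of the $1$-jet of $f_j$, and of the $2$-jets of $w_j$ and $K_j^0$.

The coefficient of $\p_1^2f_j$ in \eqref{eq:forf} is positive. Differentiate the equation up to $N-2$ times, and argue by induction on $|\alpha|$ and then on $\alpha_1$. This expresses every $\p^\alpha f_j$ with $|\alpha|\le N$ and $\alpha_1\ge2$ as a smooth function of $\lambda$, of the $N$-jets of $w_j$ and $K_j^0$, and of the $m_N-m_{N-2}$ derivatives of $f_j$ with $\alpha_1\le1$.

The jets $w_j$ have $(|J|-1)m_N$ degrees of freedom, and the $f_j$ with $j\notin J$ are free. So the jets $(f_j)_j$ for which $(e^{f_j}K_j^0)_j\in\mathcal B_J$ are parametrised by
\begin{equation}\label{eq:count}
(n-1)m_N+|J|(m_N-m_{N-2})+1\le nm_N-d-1
\end{equation}
real variables, where we used \eqref{eq:N}. The parametrisation is smooth in these variables and in the jet of $K^0$.

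A polynomial of degree at most $N$ depends smoothly on a base point and on its $N$-jet there. Adding the $d$ coordinates of the base point to \eqref{eq:count} still gives fewer than $nm_N$ variables. Hence, for every $K^0\in\mathcal M$ and almost every tuple of polynomials, the jets of $(e^{f_j}K_j^0)_j$ avoid $\mathcal B$ everywhere.

Finally, every element of $\mathcal J$ can be written uniquely as $(e^{f_j}K_j^0)_j$ with $\det K_j^0=1$. By \eqref{eq:count}, $\mathcal B$ has codimension at least $d+1$ in $\mathcal J$. The closure of a semialgebraic set has the same dimension as the set, and is a finite union of manifolds \cite[Ch.~2]{BCR}. The tuples whose jets avoid $\overline{\mathcal B}$ on the compact set $\overline\Omega$ form an open set. It is dense: by the same count, adding almost any small tuple of symmetric matrix polynomials of degree at most $N$ to a given tuple produces an element of it.
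\end{proof}

\appendix
\section{Proof of Proposition~\ref{prop:Liou}}

Let $\mathcal W$ be the algebra of differential operators on $\R^d_Y$ with complex polynomial coefficients. We filter it by total degree in $(Y,D_Y)$, so that principal symbols are homogeneous polynomials in $(Y,\eta)$. For $u\in\mathcal S'(\R^d)$, the principal symbols of the operators in $\mathcal W$ which annihilate $u$ are the homogeneous elements of a graded ideal. Let $\Ch(u)\subset\C^{2d}$ be the zero set of this ideal.

Let $\mathcal Z(u)$ be the set of complex symmetric matrices $\Gamma$ such that the image of the map
\[
\Ch(u)\to\C^d,\qquad(Y,\eta)\mapsto Y+\Gamma\eta,
\]
lies in an algebraic hypersurface. Equivalently, the differential of this map has rank less than $d$ at every regular point of $\Ch(u)$. At each such point this is a polynomial condition on $\Gamma$. Hence $\mathcal Z(u)$ is an algebraic set.

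\begin{lem}\label{lem:Barg}
If $\mathcal Z(u)$ contains a matrix with negative definite imaginary part, then $u=0$.
\end{lem}

\begin{proof}
Let this matrix be $\Gamma=\Gamma_1-i\Gamma_2$, with $\Gamma_2>0$. Since $\Ch(u)$ is a cone, there is a nonzero homogeneous polynomial $G$ such that $G(Y+\Gamma\eta)$ vanishes on it. By the Nullstellensatz, a power of $G(Y+\Gamma\eta)$ is the principal symbol of an operator annihilating $u$.

The change of variables $Y'=\Gamma_2^{-1/2}(Y+\Gamma_1\eta)$, $\eta'=\Gamma_2^{1/2}\eta$ is real and symplectic, and $Y+\Gamma\eta=\Gamma_2^{1/2}(Y'-i\eta')$. Applying a metaplectic operator \cite[Ch.~4]{Fol}, we may thus assume that $\Gamma=-i\,\mathrm{Id}$.

The Bargmann transform \cite{Barg} maps $\mathcal S'$ injectively into the entire functions satisfying $|f(z)|\le Ce^{C|z|^2}$. It turns $(Y-iD_Y)/\sqrt2$ into $z$, and $(Y+iD_Y)/\sqrt2$ into $\p_z$. So the transform $f$ of $u$ satisfies
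\begin{equation}\label{eq:Barg}
F(z)f=\sum_{|\alpha|+|\beta|<m}c_{\alpha\beta}\,z^\alpha\p^\beta f,
\end{equation}
where $F\ne0$ is homogeneous of degree $m$. Linear changes of the variable $z$ preserve the form of \eqref{eq:Barg} and of the growth bound. We arrange that $F(1,0,\dots,0)\neq0$, and then rescale $z_2,\dots,z_d$ so that $F$ has no zero on the torus $|z_1|=\dots=|z_d|=1$.

Let $M(r)$ be the maximum of $|f|$ on the closed polydisc of radius $r\ge1$. It is attained on the torus of radius $r$, where $|F|\ge cr^m$. Cauchy's inequalities give $|\p^\beta f|\le\beta!\,r^{|\beta|}M(r+1/r)$ on this polydisc. Hence \eqref{eq:Barg} implies
\[
r\,M(r)\le C\,M(r+1/r),\qquad r\ge1 .
\]
Let $r_0=1$ and $r_{p+1}=r_p+1/r_p$, so that $1+2p\le r_p^2\le1+3p$. Iterating, we get
\[
\sqrt{p!}\,M(1)\le C^pM(r_p)\le C'e^{C'p}\qquad\text{for all }p .
\]
Therefore $M(1)=0$, so $f=0$ and $u=0$.
\end{proof}

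\begin{lem}\label{lem:curve}
Let $\Gamma(t)$ be a smooth curve of real symmetric matrices on an open interval, with $\dot\Gamma>0$. If this curve lies in $\mathcal Z(u)$, then $u=0$.
\end{lem}

\begin{proof}
Among the algebraic subsets of $\mathcal Z(u)$ which contain an open subarc of the curve, choose a minimal one, $\mathcal Z'$. Its singular locus is a proper algebraic subset, so it does not contain that subarc. Some point $\Gamma(t)$ of the subarc is therefore a regular point of $\mathcal Z'$. The tangent space there is complex and contains $\dot\Gamma(t)$. Hence $\mathcal Z'$ contains matrices of the form $\Gamma(t)-i\varepsilon\dot\Gamma(t)+O(\varepsilon^2)$. For small $\varepsilon>0$, Lemma~\ref{lem:Barg} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:Liou}]
The propagator of $\mathsf L$ is a nonzero scalar multiple of a metaplectic operator, and it acts bijectively on $\mathcal S$ and on $\mathcal S'$. It thus suffices to prove that $W_1$ vanishes at one time. We shrink $I$ so that every $Q_j(t,\cdot)$ is nonzero and has constant degree, equal to two in case (i). Let $q_j(t,Y)$ be the homogeneous part of $Q_j$ of top degree, and put $q=q_2\cdots q_n$.

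\emph{Step 1: for each $t_*\in I$, the polynomial $q(t_*,Y)$ vanishes on $\Ch(W_1(t_*))$.} Let $J$ be the set of indices $j\ge2$ for which (i) holds, and let $J'$ be the set of the other indices $j\ge2$. By their equations, $W_1$ and the $W_j$ with $j\in J$ are smooth functions of $t$ with values in $\mathcal S'$. So is
\[
Z=W_1+\sum_{j\in J}W_j=-\sum_{j\in J'}W_j ,
\]
and $Z$ is annihilated by $\prod_{j\in J'}Q_j$. We denote Taylor series at $t_*$ by a hat. They belong to $\mathcal S'[[t-t_*]]$, which is a module over the ring $\mathcal D$ generated by $\C[[t-t_*]]$, $\mathcal W$ and $\p_t$.

Give degree $0$ to $\C[[t-t_*]]$, degree $1$ to $Y$ and $D_Y$, and degree $2$ to $\p_t$. The graded ring of $\mathcal D$ is the commutative Noetherian ring $\C[[t-t_*]][Y,\eta,\sigma]$, where $\sigma$ is the principal symbol of $\mathsf L$. For a finitely generated $\mathcal D$-module $E$, let $\mathfrak j(E)$ be the radical of the annihilator of its graded module for a good filtration. We use two standard facts \cite[App.~D]{HTT}: this ideal does not depend on the good filtration, and $\mathfrak j(E)=\mathfrak j(E')\cap\mathfrak j(E/E')$ for every submodule $E'$. For a cyclic module, $\mathfrak j$ is the radical of the ideal of principal symbols of the operators annihilating the generator.

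The module $\mathcal D\hat W_1$ is a submodule of a quotient of $\mathcal D\hat Z\oplus\bigoplus_{j\in J}\mathcal D\hat W_j$. We have $\prod_{j\in J'}q_j\in\mathfrak j(\mathcal D\hat Z)$, and $\sigma-q_j\in\mathfrak j(\mathcal D\hat W_j)$ for $j\in J$. Therefore
\[
\prod_{j\in J'}q_j\,\prod_{j\in J}(\sigma-q_j)\in\mathfrak j(\mathcal D\hat W_1).
\]
This ideal also contains $\sigma$, so it contains $q$. Thus some power $q^p$ is the principal symbol of an operator $A\in\mathcal D$ with $A\hat W_1=0$.

Write $A=\sum_rA_r\mathsf L^r$, where $A_r$ does not contain $\p_t$ and has degree at most $\deg A-2r$. Then $A_0\hat W_1=0$. Since $q^p$ does not involve $\sigma$, the principal symbol of $A_0$ is $q^p$. Taking constant terms in $t-t_*$, we find that $A_0(t_*)\in\mathcal W$ annihilates $W_1(t_*)$ and has principal symbol $q(t_*,Y)^p$. This proves the claim.

\emph{Step 2: transport to a fixed time.} Fix $t_1\in I$ and let $u=W_1(t_1)$. Let $\Phi_t$ be the linear Hamiltonian flow of $H$ from $t_1$ to $t$. By metaplectic covariance, $\Ch(W_1(t))=\Phi_t\Ch(u)$.

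For $t$ near $t_1$, the first component of $\Phi_t(Y,\eta)$ can be written $E(t)(Y+\Gamma(t)\eta)$ with $E(t)$ invertible. The real matrix $\Gamma(t)$ is symmetric because $\Phi_t$ is symplectic. Moreover $\dot\Gamma(t_1)=\p_\eta^2H(t_1)>0$, so $\dot\Gamma>0$ near $t_1$. By Step 1, the polynomial $q\bigl(t,E(t)(Y+\Gamma(t)\eta)\bigr)$ vanishes on $\Ch(u)$. As $q(t,\cdot)\ne0$, this says that $\Gamma(t)\in\mathcal Z(u)$. Lemma~\ref{lem:curve} gives $u=0$.
\end{proof}

\end{document}
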